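# Vertex-Cover Bounds on the Readout Scale of Shallow Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameterized quantum circuit (PQC) outputs a Fourier series bounded by one, which a classical readout scale $w$ stretches to fit a target. A recent placement rule makes every frequency of a Pauli encoding layer reachable with a single star of entangling gates on each side of the encoder. It leaves open the scale needed to fit many frequencies together. In this paper, we bound that scale for circuits with one scalar input, one encoding layer, one Ising round on each side and a single-qubit readout. The relevant graph parameter is the size $\tau$ of a vertex cover. For targets of degree $d$ and unit variance, fixed error, polynomially many qubits and $CZ$ couplings, the best worst-case scale over graphs with $1\le\tau\le\log_2d$ satisfies

$$\Omega(d/2^{\tau})-O(\ln^2d)\le\ln w\le O(\tau d/2^{\tau}+\ln d).$$

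The star thus needs exponential scale, and polynomial scale is attained at $\tau=\log_2d\pm O(\log\log d)$ and no earlier. With trainable coupling angles, $\tau=\log_3d+O(\log\log d)$ suffices and $\log_4d-O(\log\log d)$ is necessary. Consequently, there are graphs on which training the couplings lowers the scale from at least $\exp(d^{0.36})$ to a polynomial.

## 1 Introduction

The encoding gates of a PQC decide which frequencies its output may contain (Schuld et al., 2021), and the other gates decide their coefficients. Oh et al. (2026) turned this division into a design rule. They couple the measured qubit to $d-1$ others by Ising gates on both sides of the encoder and surround these gates with local rotations. Every frequency up to $d$ is then present for almost all parameters, and any one of them can be produced alone with amplitude one.

A regression target needs many frequencies together. If the circuit can produce only a faint copy of it, the readout scale $w$ must compensate, and an estimate from $S$ shots of an output $f$ then has variance $w^2(1-f^2)/S$. Oh et al. identify this shot noise as the main limitation in their simulations. How large must the scale be, and which placement of the entangling gates reduces it?

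Neither parameter counting nor a bound on single coefficients answers this question. As we show, the star represents every series of degree $d$ up to scale, and each frequency alone already has full amplitude. The obstruction appears when the circuit is conditioned on a *vertex cover*, a set of qubits that meets every edge. We call these qubits *hubs*. Conditioning splits the state into product states, and each resulting family of overlaps can fill only about $\ln w$ dimensions of function space. The star has one hub.

Our contributions, for the model of Section 3, are the following.

**(i) A lower bound for every graph.** With $\tau$ hubs, $CZ$ couplings and $N\ge d$ qubits, almost every target with $d$ equal amplitudes and random signs leaves a normalized mean squared error of at least $0.9$ unless $\ln|w|\ge cd/2^\tau-\ln^2N$, for an absolute $c>0$. For trainable couplings the bound holds with $4^\tau$ in place of $2^\tau$.

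**(ii) A nearly matching placement.** On $O(d)$ qubits we attain the term $d/2^\tau$ up to a factor $O(\tau)$. With $\lfloor\log_2d\rfloor+4$ hubs, every unit-variance target of degree $d$ is represented exactly with $w=O(d)$, still with one entangling round per side.

**(iii) An advantage for trainable couplings.** At fixed error and on $O(d^2)$ qubits, trainable angles give polynomial scale with $\log_3d+O(\log\log d)$ hubs. By (i), $CZ$ circuits of polynomial size cannot do this.

## 2 Prior Work

**Reachability and Selection Rules.** Oh et al. (2026) prove that one round reaches exactly the frequencies up to the degree of the measured qubit plus one. They also observe numerically that trainable couplings fit better than $CZ$ gates. Xu et al. (2026) show that fixed Clifford entanglers can remove terms from re-uploading circuits through parity rules. In our separation no frequency is forbidden, and the two kinds of coupling differ in the scale they need.

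**Sizes of Fourier Coefficients.** Mhiri et al. (2025) and Barthe and Pérez-Salinas (2024) study coefficients at random parameters. The closest worst-case results concern product inputs. Oh et al. bound the top amplitude for such inputs, and Sulimov and Lehmann (2026) find the exact ceiling at each frequency for an unentangled single upload followed by any channel. These ceilings do not apply after a star of entangling gates. Our bound restricts the readout to one round, but it covers entangled inputs and constrains the coefficients jointly. We know of no earlier bound of this kind in terms of the interaction graph.

**Techniques We Build On.** Expanding a graph state over a vertex cover is due to Hein et al. (2004). Describing a long product through the Taylor coefficients of its logarithm on short arcs follows the covers for sums of independent random variables of Diakonikolas et al. (2015). Our additional step treats exponentially many products with a single subspace, which gives the sharp base $2$. The constructions use GHZ blocks of doubling size, familiar from phase estimation (Berry et al., 2009), Walsh expansions of phases (Welch et al., 2014), and the distribution of polynomial factors over parallel registers (Martyn et al., 2024).

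## 3 Hubs and the Readout Scale

**Background.** Let $\mathcal G=(V,E)$ be a graph on $N$ qubits. Write $z=e^{ix}$ and $P(\gamma)=\mathrm{diag}(1,e^{i\gamma})$. The encoder and the entangler are

$$S(x)=P(x)^{\otimes N},\qquad U_{\rm ent}=\prod_{\{j,k\}\in E}\mathrm{diag}(1,1,1,e^{i\gamma_{jk}})_{jk}.$$

Up to local gates, these are the Pauli encoder and the Ising entangler. Each of the blocks $W_L,W_R$ has the form $W^{\rm post}U_{\rm ent}W^{\rm pre}$, where the outer factors are arbitrary products of single-qubit unitaries. For a measured qubit $n$, the output is

$$f(x)=\langle\psi|S(x)^\dagger OS(x)|\psi\rangle,\qquad |\psi\rangle=W_R|0\rangle^{\otimes N},\qquad O=W_L^\dagger Z_nW_L .$$

It is a trigonometric polynomial of degree at most $N$, and the prediction is $wf+w_0$. In a *$CZ$ circuit* every angle $\gamma_{jk}$ equals $\pi$. In a *trainable circuit* the angles are arbitrary and independent on the two sides.

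A circuit has $\tau$ hubs if some set of $\tau$ qubits meets every edge. The other qubits are *leaves*. The algorithm of Oh et al. keeps only the edges at $n$, so it always returns a circuit with one hub.

Let $\|h\|_2^2=\frac1{2\pi}\int_0^{2\pi}|h|^2$ and $d\ge2$. Our targets form the set

$$\mathcal T_d=\Big\{h=\mathrm{Re}\sum_{\omega=1}^dh_\omega z^\omega:\ \|h\|_2\le1\Big\}.$$

They satisfy $\sum|h_\omega|^2\le2$ and $\sum|h_\omega|\le\sqrt{2d}$. We put $h_\omega=0$ outside $1\le\omega\le d$. The *flat targets* are

$$h^\xi(x)=\sqrt{2/d}\,\sum_{\omega=1}^d\xi_\omega\cos\omega x,\qquad \xi\in\{\pm1\}^d .$$

The best constant predictor has squared error $1$ on each of them.

**Overlap Families.** Fix unit vectors $\phi_k\in\mathbb C^2$, single-qubit unitaries $U_k$, and sets $T_k$ of one or two unit vectors, for $k=1,\dots,N$. Their *overlap family* consists of the functions

$$F(x)=\prod_{k=1}^N\langle\chi_k|v_k(x)\rangle,\qquad v_k(x)=P(-x)U_kP(x)\phi_k,\qquad\chi_k\in T_k .$$

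> **Lemma 1 (Branch Expansion).** The output of a circuit with $\tau$ hubs is a linear combination of members of at most $5B$ overlap families, with coefficients whose moduli sum to at most $3B$. Here $B=2^\tau$ for $CZ$ circuits and $B=4^\tau$ for trainable circuits. If $W_L$ and $W_R$ instead contain $R$ trainable rounds in total, each with $\tau$ hubs and separated by local gates, the same holds with $B=16^{\tau R}$.

There are $4^\tau$ pairs of branches in both one-round models. The saving for $CZ$ gates arises because each qubit takes only two states over all branches. A family can have $2^N$ members, but the next proposition shows that it is close to a small subspace. Let $\Gamma=\{2\pi j/(2N+1):0\le j\le2N\}$.

> **Proposition 1 (Overlap Families Have Low Dimension).** There is an absolute constant $C$ with the following property. For $N\ge2$ and $L\ge1$, there is a collection of at most $e^{C\ln^2N}$ subspaces of $\mathbb C^\Gamma$, each of dimension at most $CL$, such that every overlap family lies within uniform distance $e^{-L}$ of a single one of them on $\Gamma$.

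A random target is far from every sum of a few such subspaces. This gives the main lower bound.

> **Proposition 2 (Lower Bound on the Scale).** There is an absolute constant $c>0$ with the following property. Fix one of the circuit classes of Lemma 1, with its value of $B$. Let $N\ge d$ and $w_{\max}\ge1$ satisfy
> $$B\,(\ln w_{\max}+\ln^2N)\le cd .$$
> Then, for all but a fraction $e^{-cd}$ of the sign vectors $\xi$,
> $$\|wf+w_0-h^\xi\|_2^2\ge0.9$$
> for every circuit of the class on at most $N$ qubits, every $|w|\le w_{\max}$ and every $w_0$.

The graph, the measured qubit and all parameters may depend on the target. On polynomially many qubits, the star therefore needs scale $e^{\Omega(d)}$ to remove more than a tenth of the variance. Repeating the star requires $\Omega(\log d)$ rounds before the scale can be polynomial.

**Placement with $CZ$ Couplings.** We start from a star centered at $n$ and add $s$ hubs. Each leaf $k$ is also joined to a subset $A_k$ of the new hubs, and there are no other edges. Put $A_n=\emptyset$. For $\sigma\in\{\pm1\}^s$, write $\sigma_A=\prod_{j\in A}\sigma_j$. Also write $q^{[1]}=q$ and $q^{[-1]}=\bar q$.

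> **Lemma 2 (Hubs as Shared Random Signs).** Assign to each leaf a factor $q_k$ of one of the forms
> $$e^{i\theta},\qquad e^{i\theta}z,\qquad\frac{1+tz}{1+|t|},\qquad\frac{1+i\cos(x-\theta)}{\sqrt2}\qquad(\theta\in\mathbb R,\ t\in\mathbb C).$$
> Assign to the center a factor of one of the first two forms. Then a $CZ$ circuit on this graph outputs
> $$f=\mathbb E_\sigma\,\mathrm{Re}\prod_kq_k^{[\sigma_{A_k}]},$$
> where $\sigma$ is uniform and $k$ runs over the center and the leaves.

Our design has three stages.

1. **Select.** The signs choose one of $2^s$ frequency bands.
2. **Shift.** Leaves with factor $z$ produce the lowest frequency of that band without loss of amplitude.
3. **Modulate.** Leaves joined to subsets of the hubs supply the coefficients inside the band.

> **Proposition 3 ($CZ$ Constructions).** Let $h\in\mathcal T_d$. The following hold for $CZ$ circuits, on graphs that do not depend on $h$.
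>
> (i) The star on $d$ qubits gives $wf=h$ with $|w|\le2^d$.
>
> (ii) Let $K=2^s\le d$ and $0<\epsilon<1$. A graph with $s+3$ hubs and $O(d)$ qubits gives $\|wf-h\|_\infty\le\epsilon$ with
> $$\ln w\le\frac{3d}{K}(2+\ln K)+\ln\frac{32d^3}{\epsilon}.$$
> (iii) A graph with $\lfloor\log_2d\rfloor+4$ hubs and $O(d)$ qubits gives $wf=h$ with $|w|\le6d\max_\omega|h_\omega|$.

For flat targets, part (iii) lowers the scale from $e^{\Theta(d)}$ to $O(\sqrt d)$ using $O(d\log d)$ gates.

**Placement with Trainable Couplings.** The added hubs of Lemma 2 act as classical coins. Proposition 2 shows that, with $CZ$ couplings, coherence between their values cannot improve the base $2$. Continuous angles can use this coherence. The cross term between branches $a,b\in\{0,1\}^s$ can be made a narrow peak whose position encodes $a+b\in\{0,1,2\}^s$. The heights of all $3^s$ peaks can be set independently.

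> **Proposition 4 (Trainable Construction).** Let $0<\epsilon<1$, and let $K=3^s$ be the least power of three with $K\ge2d\sqrt{\ln(18d^2/\epsilon)}$. There is a graph with $s+3$ hubs and $2d^2+O(K)$ qubits on which, for every $h\in\mathcal T_d$, a trainable circuit gives
> $$\|wf-h\|_\infty\le\epsilon,\qquad 0<w\le24K^{13}/\epsilon^3 .$$

Appendix A proves the lemmas and propositions.

## 4 Comparison of Designs

> **Corollary 1 (Hubs Needed for Polynomial Scale).** Fix $0<\epsilon\le0.9$ and $p\ge14$, and let $d$ be large. Consider fitting every $h\in\mathcal T_d$ to $L^2$ error $\epsilon$ with one round per side and at most $d^p$ qubits.
>
> (i) For $CZ$ circuits with $1\le\tau\le\log_2d$ hubs, the least sufficient bound $w_{\max}\ge1$ on the scale satisfies
> $$cd/2^\tau-p^2\ln^2d\le\ln w_{\max}\le O(\tau d/2^\tau+\ln d).$$
> (ii) The least number of hubs with which $CZ$ circuits attain $|w|\le d^p$ lies between $\log_2d-2\log_2\ln d-O(1)$ and $\log_2d+4$.
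>
> (iii) For trainable circuits, this number lies between $\log_4d-2\log_4\ln d-O(1)$ and $\log_3d+\frac12\log_3\ln d+O(1)$.
>
> (iv) On the graph of Proposition 4, trainable circuits need only polynomial scale, while $CZ$ circuits need $|w|\ge\exp(d^{0.36})$ for all but a fraction $e^{-cd}$ of the flat targets.

*Proof.* The lower bounds are Proposition 2 with $N=\lfloor d^p\rfloor$. The upper bound in (i) is Proposition 3(i) for $\tau\le2$ and Proposition 3(ii) otherwise. Those in (ii) and (iii) are Propositions 3(iii) and 4. In (iv), $2^\tau=d^{\log_32+o(1)}$, and $1-\log_32>0.369$. ∎

The table summarizes the designs on typical flat targets at fixed error.

| Design | Hubs | Qubits | Scale |
|---|---|---|---|
| Star, either coupling | $1$ | $d$ to $\mathrm{poly}(d)$ | $e^{\Theta(d)}$ |
| Best $CZ$ graph | $\alpha\log_2d$, fixed $0<\alpha<1$ | $O(d)$ to $\mathrm{poly}(d)$ | $\exp(d^{1-\alpha+o(1)})$ |
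| $CZ$, Proposition 3(iii) | $\lfloor\log_2d\rfloor+4$ | $O(d)$ | $O(\sqrt d)$ |
| Trainable, Proposition 4 | $(1+o(1))\log_3d$ | $O(d^2)$ | $\mathrm{poly}(d)$ |

## 5 Conclusion

In a one-round circuit, the degree of the measured qubit limits which frequencies appear. The vertex cover limits how many can be controlled together at a given scale. With polynomial size and scale, $\tau$ well-placed hubs support degree $2^{\tau+o(\tau)}$ under $CZ$ couplings and no more. Trainable couplings support degree at least $3^{\tau-o(\tau)}$. The star reaches every frequency with the fewest edges, and its exponential scale can be removed without adding an entangling round.

## A Proofs of Lemmas and Propositions

We use Hoeffding's inequality in the following form. For independent uniform signs $\xi_j$, real $a_j$ and $t>0$,

$$\Pr\Big[\sum a_j\xi_j\ge t\Big]\le\exp\Big(-\frac{t^2}{2\sum a_j^2}\Big).$$

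The Hadamard gate is denoted by $H$.

### A.1 Proof of Lemma 1

**Step 1 (the observable).** Conjugation by $W_L^{\rm post}$ turns $Z_n$ into $m_zZ_n+\mu|0\rangle\langle1|_n+\bar\mu|1\rangle\langle0|_n$, with $|m_z|,|\mu|\le1$. The entangler commutes with $Z_n$, and

$$U_{\rm ent}^\dagger|0\rangle\langle1|_nU_{\rm ent}=\tfrac12(X_n+iY_n)\otimes\bigotimes_{k:\{n,k\}\in E}P(\gamma_{nk}).$$

Thus $O$ is a combination of five product unitaries, with coefficients whose moduli sum to at most $3$.

**Step 2 (the state).** Expand the hubs in the computational basis after $W_R^{\rm pre}$. No edge joins two leaves. For each hub string $a\in\{0,1\}^\tau$, the entangler therefore acts as a scalar times a product of phase gates. Hence $\psi=\sum_a\lambda_a\Phi_a$, with unit product vectors $\Phi_a$ and $\sum|\lambda_a|^2=1$.

It follows that $f$ is a combination of the $5\cdot4^\tau$ overlaps $\langle\Phi_b|S^\dagger US|\Phi_a\rangle$, where $U$ runs over the five product unitaries. The moduli of the coefficients sum to at most $3(\sum|\lambda_a|)^2\le3\cdot2^\tau$. This settles the trainable case.

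**Step 3 ($CZ$ couplings).** Let $u_k$ be the state of qubit $k$ after $W_R^{\rm pre}$, and let $V_k$ be its gate in $W_R^{\rm post}$. The $k$th factor of $\Phi_b$ lies in $\{V_ku_k,V_kZu_k\}$ for a leaf and in $\{V_k|0\rangle,V_k|1\rangle\}$ for a hub. For fixed $U$ and $a$, the overlaps for all $b$ thus belong to one family.

**Step 4 (several rounds).** Each round is a sum over $a$ of $|a\rangle\langle a|$ times a product unitary on the leaves. Each $|a\rangle\langle a|$ is an average of $2^\tau$ signed $Z$-strings. A round is therefore a combination of $4^\tau$ product unitaries with coefficients of modulus at most one. Every round occurs twice in $f$, which gives $16^{\tau R}$ overlaps with such coefficients. ∎

### A.2 Proof of Proposition 1

Fix an overlap family. Divide $[0,2\pi]$ into $100$ equal closed intervals. Let $I$ be one of them, with midpoint $x_I$, and let $D_I$ be the closed complex disc of radius $1/5$ about $x_I$. For an interval $J\subseteq I$ with midpoint $x_J$, let $D_J$ be the closed disc of radius $|J|$ about $x_J$. Every point of $D_J$ is within $|I|<1/10$ of $x_I$.

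The functions $v_k$ are entire, and differentiating their two entries gives $\|v_k'(\zeta)\|\le e^{|\mathrm{Im}\,\zeta|}$. They are unit vectors on the real line, so

$$\|v_k(\zeta)-v_k(x)\|\le\tfrac13,\qquad\|v_k(\zeta)\|\le\tfrac43\qquad(\zeta\in D_I,\ x\in I).\tag{1}$$

**Step 1 (where the family is small).** Define

$$\delta_k(x)=\min_{\chi\in T_k}\big(1-|\langle\chi|v_k(x)\rangle|^2\big),\qquad A=\Big\{x\in I:\sum_k\delta_k(x)\le2L\Big\}.$$

The set $A$ is compact. On $I\setminus A$, every member of the family satisfies $|F|^2\le\prod_k(1-\delta_k)\le e^{-2L}$.

**Step 2 (covering $A$).** We cover $A$ by at most $32$ closed intervals $J\subseteq I$, any two of which meet at most in a common endpoint. Each $J$ will either be a single point or come with distinct points $y_1,\dots,y_5\in A$ satisfying

$$|\zeta-y_j|\le4|y_i-y_j|\qquad(\zeta\in D_J,\ i\ne j).\tag{2}$$

Assume $A\neq\emptyset$, and let $J_0$ be its convex hull. Given $J_{j-1}$ of positive length, bisect it. For each closed half, let $J_j$ be the convex hull of the part of $A$ in that half, and let $y_j$ be the endpoint of $J_{j-1}$ in the other half. Stop at a single point or after five bisections.

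Along a branch of length five, $y_j$ lies in $A\cap J_{j-1}$ and has distance at least $|J_{j-1}|/2$ from $J_j$. Therefore

$$|y_i-y_j|\ge|J_{\min(i,j)-1}|/2\ge|J_{j-1}|/2 .$$

For $\zeta\in D_{J_5}$ we also have $|\zeta-y_j|\le|J_5|+|J_{j-1}|\le2|J_{j-1}|$. This proves (2).

**Step 3 (one reference vector per qubit).** Fix an interval $J$ of positive length from Step 2. Since $|T_k|\le2$, some $\chi_k^*\in T_k$ attains the minimum in $\delta_k$ at three of the five points. Complete it to an orthonormal basis $\chi_k^*,\chi_k^\perp$, and put

$$q_k=\langle\chi_k^*|v_k\rangle,\qquad r_k=\langle\chi_k^\perp|v_k\rangle,\qquad\epsilon_k=\max_{D_J}|r_k|.$$

The function $r_k$ is a trigonometric polynomial of degree at most one. Interpolation at the three chosen points gives

$$r_k(\zeta)=\sum_ir_k(y_i)\prod_{j\ne i}\frac{\sin((\zeta-y_j)/2)}{\sin((y_i-y_j)/2)} .$$

For $\zeta\in D_J$, all arguments of the sines have modulus below $0.1$. By (2), each quotient then has modulus at most $5$. At the chosen points $|r_k(y_i)|^2=\delta_k(y_i)$, so Cauchy–Schwarz gives $\epsilon_k^2\le3\cdot25^2\sum_{i=1}^5\delta_k(y_i)$. All five points lie in $A$, and hence

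$$\sum_k\epsilon_k^2\le C_0L,\qquad C_0=18750.\tag{3}$$

**Step 4 (a common factor).** Call $k$ *good* if $\epsilon_k\le1/2$. For good $k$, multiply $q_k$ by a constant phase so that $q_k(x_J)\in[\sqrt3/2,1]$. By (1), $|q_k-1|\le1/2$ on $D_I$. Thus

$$g=\sum_{k\ \rm good}\log q_k$$

is analytic on $D_I$, with $|g|\le N$ there. Moreover $|e^g|\le1$ on $I$.

On $D_J$ we have $\|v_k\|^2=|q_k|^2+|r_k|^2$. A good index therefore satisfies $\|v_k\|/|q_k|\le(1+4\epsilon_k^2)^{1/2}\le e^{2\epsilon_k^2}$. Any other index satisfies $\|v_k\|\le4/3\le e^{2\epsilon_k^2}$. Since $|F|\le\prod_k\|v_k\|$, inequality (3) gives

$$|Fe^{-g}|\le e^{2C_0L}\quad\text{on }D_J,\ \text{for every member }F.\tag{4}$$

**Step 5 (rounding the factor).** Expand $g$ in powers of $5(\zeta-x_I)$. By Cauchy's estimate, the coefficients have modulus at most $N$. Keep the terms of degree at most $\lceil\log_2N\rceil$ and round each coefficient to a nearest Gaussian integer. Call the resulting polynomial $g_0$. On $D_J$ the expansion variable has modulus at most $1/2$, so $|g-g_0|\le1+\sqrt2<3$. There are at most $(2N+1)^{2\lceil\log_2N\rceil+2}$ possible polynomials $g_0$ for this $I$.

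Let $p_F$ be the Taylor polynomial of $Fe^{-g_0}$ of degree $m$ at $x_J$. By (4) and Cauchy's estimate, its error on $J$ is at most $e^{2C_0L+3}2^{-m}$. Since $|e^{g_0}|\le e^3$ on $J$,

$$|F-e^{g_0}p_F|\le e^{2C_0L+6}\,2^{-m}\le e^{-L}\quad\text{on }J,$$

for some $m=O(L)$ that depends only on $L$. If $J$ is a single point, the same bound holds with $g_0=0$ and a constant $p_F$.

**Step 6 (counting).** There are at most $3200$ intervals $J$ in total. Assign each covered point of $\Gamma$ to one interval containing it. Each interval then receives a run of consecutive grid points.

Let $\mathcal V$ consist of the functions on $\Gamma$ that vanish outside the runs and have the form $e^{g_0}p$, with $\deg p\le m$, on each run. Its dimension is at most $3200(m+1)$. By Steps 1 and 5, the whole family is within $e^{-L}$ of $\mathcal V$. The endpoints of the runs and their polynomials $g_0$ determine $\mathcal V$, so there are $e^{O(\ln^2N)}$ possibilities. ∎

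### A.3 Proof of Proposition 2

Add isolated qubits until there are exactly $N$. Give $\mathbb C^\Gamma$ the inner product that averages over $\Gamma$. On trigonometric polynomials of degree at most $N$, it agrees with the $L^2$ inner product.

**Step 1 (few subspaces approximate all predictions).** If $c\le\ln^22$, the hypothesis implies $B\le N$. Set $L=\ln(300Nw_{\max})$. By Lemma 1 and Proposition 1, every prediction is within $3Bw_{\max}e^{-L}\le0.01$ of a space

$$\mathcal W=\mathbb C\cdot1+\mathcal V_1+\dots+\mathcal V_{5B}.$$

There are at most $e^{5CB\ln^2N}$ such spaces, each of dimension at most $D=1+5CBL$. The collection does not depend on $\xi$.

**Step 2 (a random target avoids each space).** The functions $\sqrt2\cos\omega x$ with $1\le\omega\le d$ are orthonormal. For a unit vector $v$, the inequalities of Bessel and Hoeffding give

$$\Pr[\mathrm{Re}\langle v,h^\xi\rangle\ge0.1]\le e^{-d/200}.$$

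By comparison of volumes, the unit sphere of $\mathcal W$ has a $1/2$-net with at most $5^{2D}$ points. The projection of $h^\xi$ onto $\mathcal W$ has norm at most twice the maximum of $\mathrm{Re}\langle v,h^\xi\rangle$ over this net.

**Step 3 (union bound).** The probability that some $\mathcal W$ receives a projection of norm greater than $0.2$ is at most

$$e^{5CB\ln^2N}\,5^{2D}e^{-d/200}\le\exp\Big(C'B(\ln w_{\max}+\ln^2N)-\frac d{200}\Big),$$

with $C'$ absolute. This is at most $e^{-cd}$ if $c$ is small enough. Outside this event, every prediction has distance at least $\sqrt{0.96}-0.01>\sqrt{0.9}$ from $h^\xi$. ∎

### A.4 Proof of Lemma 2

Prepare the center and the added hubs in $|+\rangle$, and write $a_0,a_1,\dots,a_s$ for their bits. After $W_R$, leaf $k$ is in the state $\phi_{k,\ell}=V_kZ^\ell u_k$, where $\ell=a_0\oplus\bigoplus_{j\in A_k}a_j$.

Any two unit vectors with real inner product can serve as $\phi_{k,0},\phi_{k,1}$. Indeed, choose $u_k$ so that $\langle u_k|Z|u_k\rangle$ equals that inner product. The two pairs then have equal Gram matrices, so a suitable $V_k$ exists. The center can be given any orthonormal pair.

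On the observable side, rotate $Z_n$ to $X_n$. The $CZ$ gates turn it into $X_n\prod_{k\ \rm leaf}Z_k$. Local gates then give $\bigotimes_kQ_k$, with any traceless Hermitian unitaries $Q_k$ on the center and the leaves. This observable is the identity on the added hubs, so their bits are averaged classically. Put $\sigma_j=(-1)^{a_j}$.

Direct multiplication gives the following values of $q=\langle\phi_0|P(-x)QP(x)|\phi_1\rangle$, where $\tan^2\beta=|t|$.

| $\phi_0$ | $\phi_1$ | $Q$ | $q$ |
|---|---|---|---|
| $(1,1)/\sqrt2$ | $e^{i\theta}(1,-1)/\sqrt2$ | $Z$ | $e^{i\theta}$ |
| $(1,0)$ | $(0,e^{i\theta})$ | $X$ | $e^{i\theta}z$ |
| $(1,0)$ | $(\cos\beta,e^{i\arg t}\sin\beta)$ | $Z\cos\beta+X\sin\beta$ | $(1+tz)/(1+\lvert t\rvert)$ |
| $(1,-i)/\sqrt2$ | $(1,i)/\sqrt2$ | $P(\theta)HP(-\theta)$ | $(1+i\cos(x-\theta))/\sqrt2$ |

In the first two rows, the diagonal elements $\langle\phi_\ell|P(-x)QP(x)|\phi_\ell\rangle$ vanish. The center uses one of these rows, so only the two cross terms in $a_0$ survive. They are complex conjugates, each with weight $1/2$. Finally, $\sigma_{A_k}=-1$ exchanges $\phi_{k,0}$ and $\phi_{k,1}$, which conjugates $q_k$. ∎

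### A.5 Proof of Proposition 3

We may assume $h\ne0$.

**Proof of (i).** Factor

$$p(z)=\sum_\omega h_\omega z^\omega=\lambda z^j\prod_{k=1}^{d-j}(1+t_kz),$$

where $j\ge1$ and $t_k=0$ is allowed. Apply Lemma 2 with no added hubs, giving the center the factor $z\lambda/|\lambda|$. This yields $wf=h$ with $w=|\lambda|\prod(1+|t_k|)$. By Jensen's formula and concavity of the logarithm,

$$w\le2^{d-1}|\lambda|\prod_k\max(1,|t_k|)=2^{d-1}\exp\Big(\frac1{2\pi}\int_0^{2\pi}\ln|p|\,dx\Big)\le2^{d-1}\|p\|_2\le2^d .$$

**Two building blocks.** In the remaining parts the center has factor $1$.

For a *carrier*, let $m$ be even and $K=2^s$. For each $j\le s$, join $2^{j-1}m/2$ leaves with factor $z$ to hub $j$. Add $(K-1)m/2$ such leaves joined only to the center. Their product is $z^{\mu(\sigma)}$, where

$$\mu(\sigma)=m\sum_{j=1}^s2^{j-1}\frac{1+\sigma_j}2$$

takes each of the values $0,m,\dots,(K-1)m$ once.

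For a *phase*, expand any real function of the hub signs as $\varphi=\sum_A\theta_A\sigma_A$. One leaf with factor $e^{i\theta_A}$ for each subset $A$ produces $e^{i\varphi}$.

**Proof of (ii).** Take $m=2\lceil d/(2K)\rceil$, so that $d\le Km\le3d$. Use the carrier and two further hubs with signs $\sigma',\sigma''$. Split the target into bands:

$$h=\sum_{\sigma\in\{\pm1\}^s}\mathrm{Re}\big[z^{\mu(\sigma)}p_\sigma(z)\big],\qquad p_\sigma(z)=\sum_{j=1}^mh_{\mu(\sigma)+j}z^j .$$

Let $\nu=1$ if $\sigma'=1$, and $\nu=i$ otherwise. Every complex number $p$ satisfies

$$\mathbb E_{\sigma'}\big[\nu\,\mathrm{Im}(i\bar\nu p)\big]=p/2.\tag{5}$$

Expand $i\bar\nu p_\sigma=\sum_A\sigma_Ar_A$ in the $2K$ characters of $(\sigma,\sigma')$. Each $r_A$ is a polynomial of degree at most $m$ with $r_A(0)=0$. The moduli of its coefficients sum to at most $\sqrt{2d}/K$.

Set $\eta=\epsilon K^{-m}/(16d^2)$. Then $|\eta r_A(\zeta)|<1$ for $|\zeta|\le K$. Hence $1+\eta r_A$ is a product of $m$ factors $1+tz$ with $|t|\le1/K$. Realize these factors by $m$ leaves joined to the hubs in $A$ and to the hub of $\sigma''$. The normalizations of all $2Km$ such leaves multiply to a constant $\kappa\ge e^{-2m}$. Their joint contribution is

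$$\kappa\prod_A\big(1+\eta\,\mathrm{Re}\,r_A+i\eta\sigma''\sigma_A\,\mathrm{Im}\,r_A\big)=\kappa\Big(1+\eta\sum_A\mathrm{Re}\,r_A+i\eta\sigma''\,\mathrm{Im}(i\bar\nu p_\sigma)+\mathcal E\Big).$$

Here $|\mathcal E|\le8d\eta^2$, because $\eta\sum_A|r_A|\le2\eta\sqrt{2d}\le1$ on the unit circle and $e^u-1-u\le u^2$ on $[0,1]$.

Multiply by the phase $-i\sigma''\nu$ and by the carrier. Averaging over $\sigma''$ removes the first two terms. Averaging over the other signs and using (5) gives

$$\Big|f-\frac{\kappa\eta}{2K}h\Big|\le8d\kappa\eta^2 .$$

For $w=2K/(\kappa\eta)$, the error is at most $16Kd\eta\le\epsilon$. Also $w\le32d^3(e^2K)^m/\epsilon$, which gives the stated bound. There are at most $3Km+4K=O(d)$ leaves. With the center, there are $s+3$ hubs.

**Proof of (iii).** Take $s=\lfloor\log_2d\rfloor$ and the carrier with $m=2$, so that $K\le d\le2K-1$. Add three hubs with signs $\sigma',\sigma'',\sigma'''$. Two leaves of the fourth form contribute

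$$\tfrac12(1+i\sigma'\cos x)(1+i\sigma''\sin x).$$

Let $\Lambda=3\max|h_\omega|$. The number

$$\big(h_{\mu(\sigma)}+(\sigma''-i\sigma')h_{\mu(\sigma)+1}\big)/\Lambda$$

has modulus at most one, so it is the average of two unit complex numbers. Choose the phase block to take these two values as $\sigma'''$ varies. Averaging over the three new signs gives

$$f=\frac1{2\Lambda}\,\mathbb E_\sigma\,\mathrm{Re}\big[z^{\mu(\sigma)}(h_{\mu(\sigma)}+h_{\mu(\sigma)+1}z)\big]=\frac h{2\Lambda K}.$$

Thus $w=2\Lambda K\le6d\max|h_\omega|$. There are $s+4$ hubs and $10K$ leaves. ∎

### A.6 Proof of Proposition 4

Note that $K\ge4d$ and $K\ge9$. The hubs are the measured qubit $n$, $s$ *address* qubits and two *filter* qubits. Join every hub to every other qubit, and set unused angles to zero.

**Step 1 (measuring a product unitary).** Keep qubit $n$ in $|0\rangle$ until after the encoder. Any single-qubit unitary can be written as $U_k=e^{i\theta_k}V_k^\dagger P(\gamma_k)V_k$. Let $W_L^{\rm pre}$ apply $H$ to $n$ and $V_k$ to each other qubit. Set $\gamma_{nk}=\gamma_k$. Let $W_L^{\rm post}$ apply $P(\sum\theta_k)$ and then $H$ to $n$. This Hadamard test gives

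$$f=\mathrm{Re}\,\langle\psi|S^\dagger\Big(\bigotimes_{k\ne n}U_k\Big)S|\psi\rangle .$$

**Step 2 (keeping all pairs of branches).** Prepare each address and filter hub in $|+\rangle$. Give it a partner leaf holding the complementary bit, which requires one $CZ$ gate and local gates. The encoder acts on the span of $|01\rangle,|10\rangle$ as a scalar. All four matrix elements of $H\otimes XHX$ between these two states equal $1/2$.

Use this unitary on each hub and its partner. Then $f$ is the real part of a uniform average over independent ket labels $(a,u)$ and bra labels $(b,v)$. Here $a,b\in\{0,1\}^s$ are the address bits, and $u,v\in\{0,1,2,3\}$ are the filter values. The quantity averaged is the product of the matrix elements of the remaining leaves.

By placing phase gates on both sides of each $H$ inside $U_k$, we may also insert any phase that is linear in the ket and bra bits. We insert $i^{v-2u}$.

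**Step 3 (peaks).** For $y\in\{0,1,2\}^s$, let $x_y=\frac\pi K\sum_j3^{j-1}y_j$. These are $K$ equally spaced points of $[0,\pi)$. Let $M=d^2$. Using controlled phases, prepare $2M$ leaves in $(|0\rangle+e^{-2ix_a}|1\rangle)/\sqrt2$, and give them $U_k=X$. Each contributes

$$\tfrac12\big(ze^{-2ix_a}+\bar ze^{2ix_b}\big)=e^{i(x_b-x_a)}\cos(x-x_{a+b}).$$

Cancel the prefactors with a linear phase from Step 2. What remains is $\cos^{2M}(x-x_{a+b})$.

**Step 4 (modulating leaves).** Put $\vartheta=e^{2\pi i/3}$ and $\eta=\epsilon/(2K^3)$. For each $r\in\{0,1\}$ and $p\in\mathbb Z_3^s$, choose $\lambda=\lambda_{r,p}\in\mathbb C$ with $|\lambda|\le\eta$. Using controlled phases, prepare two leaves in states proportional to

$$|0\rangle+\lambda i^u\vartheta^{p\cdot a}|1\rangle\qquad\text{and}\qquad|0\rangle-2\lambda i^u\vartheta^{p\cdot a}|1\rangle .$$

Give them the unitaries $(1+t^2)^{-1/2}\begin{pmatrix}1&-t\\t&1\end{pmatrix}$, with $t=2/K$ and $t=1/K$ respectively. When $r=0$, apply to both the state and the unitary a change of basis that makes the unitary diagonal. It then commutes with the encoder, so its matrix element does not depend on $x$.

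Write $\alpha=\lambda i^u\vartheta^{p\cdot a}z^r$ and $\beta=\overline{\lambda i^v\vartheta^{p\cdot b}z^r}$. Up to normalization, the two leaves contribute

$$\begin{aligned}&\Big(1-\tfrac2K(\alpha-\beta)+\alpha\beta\Big)\Big(1+\tfrac2K(\alpha-\beta)+4\alpha\beta\Big)\\&\qquad=1-\tfrac4{K^2}(\alpha-\beta)^2+5\alpha\beta-\tfrac6K(\alpha-\beta)\alpha\beta+4\alpha^2\beta^2 .\end{aligned}\tag{6}$$

The normalization of each pair is at least $e^{-4/K^2}$ and does not depend on the labels. The product over the $2K$ pairs is a constant $\kappa\ge e^{-8/K}\ge1/3$.

**Step 5 (filtering).** Expand the product of the $2K$ expressions (6). Consider a monomial of total degree $j$ in the variables $\alpha$ and $j'$ in the variables $\beta$. It carries the factor $i^{uj-vj'}$, so it survives the average against $i^{v-2u}$ only if $j\equiv2$ and $j'\equiv1\pmod4$. Thus either $(j,j')=(2,1)$ or $j+j'\ge7$.

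Expression (6) has no linear term. A monomial with $(j,j')=(2,1)$ must therefore be the term $-\frac6K\alpha^2\beta$ of a single pair. Its dependence on the addresses is

$$\vartheta^{p\cdot(2a-b)}=\vartheta^{-p\cdot(a+b)} .$$

To bound the other terms, note that the moduli of the nonconstant coefficients in (6) sum to at most $15$. If every variable had modulus $1/K$, the moduli of all terms of the product would sum to at most $(1+15/K^2)^{2K}<30$. The variables have modulus at most $\eta$, so the terms of degree at least seven contribute at most $30(K\eta)^7$.

Let $\Pr(y)\ge4^{-s}\ge K^{-2}$ be the probability that $a+b=y$. We have shown that

$$\Big|\frac f\kappa-\mathrm{Re}\sum_{r,y}\Pr(y)\,m_r(y)\,z^r\cos^{2M}(x-x_y)\Big|\le30(K\eta)^7,\tag{7}$$

where

$$m_r(y)=-\frac6K\sum_p|\lambda_{r,p}|^2\lambda_{r,p}\,\vartheta^{-p\cdot y}.$$

By Fourier inversion on $\mathbb Z_3^s$, any two functions with $|m_r|\le6\eta^3/K$ can be obtained in this way.

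**Step 6 (choosing the heights).** Write $\cos^{2M}x=\sum_j\rho_jz^{2j}$, where $\rho_j=4^{-M}\binom{2M}{M+j}$. The standard estimate for the central binomial coefficient gives $\rho_0\ge1/(2d)$. For $0\le j\le d/2$,

$$\frac{\rho_j}{\rho_0}=\prod_{l=1}^j\Big(1-\frac{2l-1}{M+l}\Big)\ge1-\frac{j^2}M\ge\frac34,$$

so $\rho_j\ge1/(3d)$. Hoeffding's inequality gives $\sum_{|j|\ge K/2}\rho_j\le2e^{-K^2/(4d^2)}$.

Define

$$G_r(y)=\sum_{0\le j\le d/2}\frac{h_{2j+r}}{\rho_j}\,e^{2ijx_y},$$

so that $|G_r|\le3d\sqrt{2d}\le K^2$. Since the points $x_y$ are equally spaced,

$$\frac1K\sum_ye^{2ijx_y}\cos^{2M}(x-x_y)=\sum_{l\equiv j\ (\mathrm{mod}\ K)}\rho_lz^{2l}.$$

Every index $l\ne j$ in this sum has $|l|\ge K/2$. Consequently,

$$\Big|h-\mathrm{Re}\,\frac1K\sum_{r,y}G_r(y)z^r\cos^{2M}(x-x_y)\Big|\le6d\sqrt{2d}\,e^{-K^2/(4d^2)}\le\frac\epsilon2.\tag{8}$$

Set $\delta=\eta^3/K^4$ and $m_r(y)=\delta G_r(y)/(K\Pr(y))$. Then $|m_r|\le\eta^3/K$, so Step 5 can realize these functions. Take $w=1/(\kappa\delta)\le24K^{13}/\epsilon^3$. By (7) and (8),

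$$\|wf-h\|_\infty\le\frac\epsilon2+30K^{11}\eta^4\le\epsilon .$$

The circuit has $1+2(s+2)+2d^2+4K$ qubits. ∎

## B Limitations and Potentials

Two gaps remain. For $CZ$ couplings, the leading terms of the bounds on $\ln w$ differ by a factor $O(\tau)$. For trainable couplings, we have not determined the optimal base, and we prove only that it lies between $3$ and $4$.

The results are asymptotic. The constant in Proposition 2 is very small, so it gives no numerical conclusion at the sizes simulated by Oh et al., and the polynomial in Proposition 4 is large. The constructions with several hubs use more than $d$ qubits. A large vertex cover is necessary for small scale, but we show sufficiency only for the graphs constructed here. Finally, we study representation in noiseless circuits with one scalar input and one encoding layer, and we make no claim that gradient training finds these parameters.
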